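# Critical Moments of Unbounded Characteristic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum mean discrepancy (MMD) of an unbounded kernel is defined as soon as the distributions have one kernel moment, whereas classical guarantees of its validity, such as strong negative type, assume two. Cribeiro-Ramallo, Kalinke and Szabó (2026) arranged these guarantees in a hierarchy indexed by the moment order $p$, and proved that $L_p$-universality does not depend on $p$. We determine how the characteristic property can depend on $p$ when the MMD is invariant under the symmetries of a standard domain. On Euclidean and hyperbolic spaces it does not depend on $p$. On every infinite-dimensional separable Banach space, and on the positive definite matrices of any size $d\ge2$, every threshold occurs. On Hilbert space every threshold is even attained by the energy distance of a norm arbitrarily close to the Hilbert norm. In particular, some Banach space of strong negative type carries two different laws, with finite moments of all orders below one, whose energy distance is zero.

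## 1 INTRODUCTION

Kernel mean embeddings represent probability measures by elements of a reproducing kernel Hilbert space (RKHS), and the distance between two embeddings is the maximum mean discrepancy (MMD; Gretton et al., 2012). The MMD is a metric when the embedding is injective, that is, when the kernel is *characteristic*. For translation-invariant discrepancies on $\mathbb R^d$, the support of a spectral measure decides this property, both for bounded kernels (Sriperumbudur et al., 2010) and for unbounded ones (Modeste and Dombry, 2024).

The best-known unbounded example is the energy distance (Székely and Rizzo, 2004). A metric space has *strong negative type* if its energy distance separates the laws with a finite first moment. Separable Hilbert spaces have this property (Lyons, 2013). For Banach spaces it is a form of the older question of whether a measure is determined by its potential (Linde, 1986; Gorin and Koldobskii, 1987). Written as an MMD, however, the energy distance needs only a moment of order $1/2$ (Sejdinovic et al., 2013). Its domain thus contains heavy-tailed laws that the definition of strong negative type does not address. Janson (2021) studies related moment questions for distance covariance.

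Cribeiro-Ramallo et al. (2026) defined characteristic kernels and strong negative type for each moment order $p$. They showed that $L_p$-universality, for every $p$, is equivalent to integral strict positive definiteness at order one. It is therefore important to know whether a guarantee proved for light tails extends down to order one. Their Figure 2 marks such implications as failing because the classes of measures are strictly nested, but no kernel separating two levels is given there.

Without any structure, such a kernel is easy to build [Remark 2(b)]. The discrepancies used in practice, however, respect the symmetries of the domain. A signed measure that they miss is then missed together with all its translates and their mixtures, and on $\mathbb R^d$ some mixture always has light tails. The question is how far this rigidity extends.

This paper makes the following **contributions**.

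1. We prove that the characteristic property of translation-invariant MMDs on a separable Banach space is always independent of the moment order if and only if the space is finite-dimensional. Otherwise every threshold occurs (Theorem 1).
2. We realize every threshold by an almost Hilbertian norm of negative type (Theorem 3). Hence all levels of strong negative type are distinct among Banach spaces, and the first moment in the classical definition cannot be lowered.
3. We show that the moment order never matters on hyperbolic spaces, while every threshold occurs on positive definite matrices (Theorem 5).

All our counterexamples use one mechanism. The spectrum of the kernel lies on the graph of a function of prescribed roughness, and the transforms of measures are holomorphic across this graph. A transform that is smoother than the graph cannot vanish on it without vanishing identically. On matrices the holomorphic variable comes from curvature. In Banach spaces it comes from averaging over spheres of very large dimension.

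Section 2 fixes the notation and Section 3 states the results, which Table 1 summarizes. The proofs are in the supplement.

**Table 1:** Possible sets of orders $p\in[1,\infty)$ at which a kernel with an invariant MMD is characteristic.

| Statement | Domain | Possible sets |
|---|---|---|
| Theorem 1(i) | $\mathbb R^d$ | $\emptyset$ or $[1,\infty)$ |
| Theorem 1(ii) | any infinite-dimensional separable Banach space | every upward closed set |
| Theorem 3 | Hilbert space, energy distances of equivalent norms | every upward closed set |
| Theorem 5(i) | hyperbolic spaces | $\emptyset$ or $[1,\infty)$ |
| Theorem 5(ii) | positive definite $d\times d$ matrices, $d\ge2$ | every upward closed set |

## 2 NOTATIONS

**General:** Domains are separable metric spaces, kernels are real and continuous, and measures are finite Borel measures. We write $|\cdot|$ for Euclidean and Hilbert norms, $|F|$ for the total variation of a measure $F$, and $a_+=\max(a,0)$. The Fourier transform of a measure on a Banach space $E$ is $\widehat F(\zeta)=\int e^{i\zeta(x)}\,dF(x)$, $\zeta\in E^*$. An *upper interval* is a set $I\subseteq(0,\infty)$ of the form $\emptyset$, $(s_*,\infty)$ or $[s_*,\infty)$.

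**Kernels:** Let $K$ be a kernel on $\mathcal X$ with RKHS $\mathcal H_K$. For $p\ge1$, let $\mathcal P_b^p(K)$ be the set of signed measures with $\int K(x,x)^{p/2}\,d|F|(x)<\infty$, and $\mathcal P_1^p(K)$ the probability measures among them. The mean embedding of $F\in\mathcal P_b^1(K)$ is $\mu_K(F)=\int K(\cdot,x)\,dF(x)$. The *characteristic range* of $K$ is the upward closed set
$$\mathcal C(K)=\{p\in[1,\infty):\ \mu_K\text{ is injective on }\mathcal P_1^p(K)\}.$$
We call $F\in\mathcal P_b^1(K)$ *null* if $F(\mathcal X)=0$ and $\mu_K(F)=0$. By the Jordan decomposition, $p\in\mathcal C(K)$ iff $\mathcal P_b^p(K)$ contains no nonzero null measure (Cribeiro-Ramallo et al., 2026, Theorems 3 and 5).

Put $\rho_K(x,x')=K(x,x)+K(x',x')-2K(x,x')$. The MMD of $K$ is *invariant* under a group acting on $\mathcal X$ if $\rho_K(gx,gx')=\rho_K(x,x')$ for all $g,x,x'$.

**Norms:** A norm $N$ has *negative type* if
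$$K_N(x,x')=\tfrac12\,[N(x)+N(x')-N(x-x')]$$
is a kernel. Up to a constant factor, the squared MMD of $K_N$ is the energy distance. The class $\mathcal P_1^p(K_N)$ consists of the laws with a finite moment of order $p/2$, so strong negative type means $2\in\mathcal C(K_N)$. The *potential*
$$U_F(x)=\int[N(x-x')-N(x')]\,dF(x')$$
exists for every finite $F$, since the integrand is bounded by $N(x)$. For $P\in\mathcal P_1^1(K_N)$ one has $\mu_{K_N}(P)=(N-U_P)/2$.

**Fourier algebras:** For $s\ge0$, let $A_s=A_s(\mathbb R^m)$ be the Banach algebra of Fourier transforms of complex measures $G$ with $\|\widehat G\|_{A_s}=\int(1+|t|)^s\,d|G|(t)<\infty$. It contains the constants and $C_c^\infty$. For a closed ball $B$, $A_s(B)$ is the algebra of restrictions to $B$, with the quotient norm. A function is *$s$-rough* if its restriction lies in $A_s(B)$ for no closed ball $B$ of positive radius in its domain.

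## 3 RESULTS

We treat Banach spaces in Section 3.1, energy distances in Section 3.2 and curved domains in Section 3.3. Section 3.4 gives the meaning of the characteristic range for approximation.

### 3.1 Translation-Invariant Discrepancies

**Theorem 1** (Dichotomy for Banach spaces; see Appendix A.2). *Let $E$ be a separable real Banach space.*

*(i) If $\dim E<\infty$, every kernel on $E$ with a translation-invariant MMD has $\mathcal C(K)=\emptyset$ or $\mathcal C(K)=[1,\infty)$.*

*(ii) If $\dim E=\infty$, then for every upper interval $I$ there is a kernel on $E$ with a translation-invariant MMD and $\mathcal C(K)=I\cap[1,\infty)$.*

**Remark 2.**

(a) **Relationship to existing results:** Part (i) is a consequence of Wiener's lemma, in the spirit of the support criterion of Modeste and Dombry (2024, Proposition 9). We include it to complete the dichotomy. The new content is (ii).

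(b) **Role of invariance:** Take a signed measure $F$ on $\mathbb R$ with zero mass, zero mean and prescribed tails. Project the Gaussian feature map onto the orthogonal complement of the embedding of $F$, and add the linear kernel. The null measures are then the multiples of $F$, which gives any threshold. This device is unavailable under invariance, where the null measures form a convolution ideal.

### 3.2 Energy Distance and Strong Negative Type

Norms are more rigid still, because their null measures are also stable under dilations. Our main result shows that this imposes no restriction on the threshold.

**Theorem 3** (Every critical moment occurs for a norm; see Appendix A.3). *Let $E$ be an infinite-dimensional separable Hilbert space, $I$ an upper interval and $\varepsilon\in(0,1)$. There is a norm $N$ of negative type on $E$, with*
$$(1-\varepsilon)|x|\le N(x)\le(1+\varepsilon)|x|\qquad(x\in E),$$
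*that has the following properties.*

*(i) If $s\in I$, two laws with finite $s$-th moments and the same potential are equal.*

*(ii) There are laws $P\ne Q$ with $U_P=U_Q$ whose moments of every order $s\notin I$ are finite.*

*In particular, $\mathcal C(K_N)=\{p\ge1:\ p/2\in I\}$.*

**Remark 4.**

(a) **Strong negative type does not validate the energy distance on its whole domain:** For $I=[1,\infty)$, the space $(E,N)$ has strong negative type. Yet its energy distance vanishes on a pair $P\neq Q$ with finite moments of all orders below one. By Theorem 1(i), no such pair exists in a finite-dimensional subspace.

(b) **The hierarchy is strict:** For $p\ge2$, strong negative type of order $p$ is equivalent to $p\in\mathcal C(K_N)$ (Cribeiro-Ramallo et al., 2026, Theorems 2, 3 and 5). No two of these notions coincide, even among spaces isomorphic to Hilbert space.

(c) **Distance covariance:** Let $B$ be a fair coin, and let $X$ have law $P$ or $Q$ from (a) according to $B$. The joint law minus the product of the marginals is $\frac14(P-Q)\otimes(\delta_0-\delta_1)$. So $X$ and $B$ are dependent, but their distance covariance, written in kernel form, is zero.

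(d) **Scope:** Theorems 1(ii) and 3 are existence results, obtained by Baire category and compactness. They show that the passage to heavy tails must be proved kernel by kernel. They do not assert that a kernel in common use fails.

### 3.3 Hyperbolic Spaces and Positive Definite Matrices

Let $Y$ be a Riemannian symmetric space of noncompact type, and $\mathsf G$ the identity component of its isometry group. The spaces of rank one are the hyperbolic spaces.

For $d\ge2$, the map $A\mapsto(\log\det A,\,A/(\det A)^{1/d})$ identifies the positive definite $d\times d$ matrices with a product $\mathbb R\times Y$. Invariance under $\mathbb R\times\mathsf G$ is then invariance under the congruences $A\mapsto gAg^\top$, $\det g>0$.

**Theorem 5** (Curved domains; see Appendices A.4 and A.5).

*(i) If $Y$ is a hyperbolic space, every kernel on $Y$ with a $\mathsf G$-invariant MMD has $\mathcal C(K)=\emptyset$ or $\mathcal C(K)=[1,\infty)$.*

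*(ii) For every $Y$ and every upper interval $I$, there is a kernel on $\mathbb R\times Y$ with an $(\mathbb R\times\mathsf G)$-invariant MMD and $\mathcal C(K)=I\cap[1,\infty)$.*

Thus independence of the moment order holds on the line and on the hyperbolic plane, but fails on their product, the $2\times2$ positive definite matrices. Universality of bounded invariant kernels on symmetric spaces is studied by Said et al. (2026).

### 3.4 Consequences for Universality

**Proposition 6** (Scaling law; see Appendix A.6). *Let $1\le q\le p<\infty$. The space $\mathcal H_K+\mathbb R$ is dense in $L_q(P)$ for every $P\in\mathcal P_1^p(K)$ iff $p/q\in\mathcal C(K)$.*

The proof adapts the change of measure of Cribeiro-Ramallo et al. (2026, Theorem 8), whose independence of $p$ corresponds to the diagonal $q=p$. Off the diagonal, our theorems give arbitrary thresholds. For the norm of Remark 4(a), density holds for all $P\in\mathcal P_1^p(K_N)$ exactly when $q\le p/2$. In particular, $K_N+1$ is not $L_p$-universal, although $N$ has strong negative type.

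## References

- J.-P. Anker. The spherical Fourier transform of rapidly decreasing functions. *J. Funct. Anal.*, 96:331–349, 1991.
- R. Arens and A. P. Calderón. Analytic functions of several Banach algebra elements. *Ann. of Math.*, 62:204–216, 1955.
- J. Cribeiro-Ramallo, F. Kalinke and Z. Szabó. Unbounded characteristic and universal kernels. arXiv:2610.09731, 2026.
- P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.*, 23:397–423, 1987.
- A. Dvoretzky. Some results on convex bodies and Banach spaces. In *Proc. Internat. Sympos. Linear Spaces*, 123–160, 1961.
- A. Erdélyi. *Asymptotic Expansions*. Dover, 1956.
- R. Gangolli. Asymptotic behavior of spectra of compact quotients of certain symmetric spaces. *Acta Math.*, 121:151–192, 1968.
- E. A. Gorin and A. L. Koldobskii. On potentials of measures in Banach spaces. *Siberian Math. J.*, 28, 1987.
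- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.
- S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.
- S. Janson. On distance covariance in metric and Hilbert spaces. *ALEA*, 18:1353–1393, 2021.
- W. Linde. Uniqueness theorems for measures in $L_r$ and $C_0(\Omega)$. *Math. Ann.*, 274:617–626, 1986.
- R. Lyons. Distance covariance in metric spaces. *Ann. Probab.*, 41:3284–3305, 2013.
- T. Modeste and C. Dombry. Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *JMLR*, 25(237):1–39, 2024.
- H. Reiter and J. D. Stegeman. *Classical Harmonic Analysis and Locally Compact Groups*. Oxford, 2000.
- S. Said, N. Da Costa, F. Steinert and C. Mostajeran. Universality of kernels on Riemannian symmetric spaces. arXiv:2608.00010, 2026.
- I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39:811–841, 1938.
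- D. Sejdinovic, B. Sriperumbudur, A. Gretton and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.*, 41:2263–2291, 2013.
- B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf and G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *JMLR*, 11:1517–1561, 2010.
- G. Székely and M. Rizzo. Testing for equal distributions in high dimension. *InterStat*, 5, 2004.
- B. A. Taylor and D. L. Williams. Zeros of Lipschitz functions analytic in the unit disc. *Michigan Math. J.*, 18:129–139, 1971.
- P. C. Trombi and V. S. Varadarajan. Spherical transforms on semisimple Lie groups. *Ann. of Math.*, 94:246–303, 1971.
- J. A. Wolf. *Harmonic Analysis on Commutative Spaces*. AMS, 2007.

---

# Supplementary Materials

Appendix A proves the statements of the main text. It relies on the lemmas of Appendix B and on the published results stated in Appendix C.

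## A PROOFS

### A.1 The Construction Shared by Theorems 1 and 3

Fix an upper interval $I$ and $\delta\in(0,1]$. With $f$ from Lemma B.3, define on $\mathbb R^2$
$$h(y)=\delta|y|^2f\big(y_1^2/|y|^2\big),\qquad h(0)=0.\tag{1}$$
This function is continuous, $0\le h(y)\le\delta|y|^2$, and $h(ay)=a^2h(y)$ for all real $a$.

The function $h$ is $s$-rough for every $s\in I$. Otherwise, dividing by $\delta|y|^2$ on a small ball that avoids $\{y_2=0\}$, restricting to a horizontal segment and rescaling would contradict Lemma B.3(b).

Let $\chi\neq0$ be real, even, smooth and supported in $\{1\le|y|\le4\}$. Since $A_s$ is a Banach algebra, Lemma B.3(a) gives $\chi e^{-h}\in A_s$ for all $s\notin I$. Hence there are measures $\nu_\pm$ on $\mathbb R^2$ with
$$\widehat\nu_+=\chi,\qquad\widehat\nu_-=\chi e^{-h},$$
and they have finite moments of every order $s\notin I$. They are real, because their transforms are real and even.

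Write $E=\mathbb R^2\oplus E_0$, and let $t\in\mathbb R^2$ denote the first component of a point. A *block system* consists of:

- probability measures $\Gamma_\pm$ on $E_0$ with finite moments of all orders;
- finite-dimensional spaces $V_1\subseteq V_2\subseteq\dots\subseteq E_0^*$;
- numbers $\tau_k>0$ and linear maps $T_k=(T_k^+,T_k^-):E_0\to\mathbb R^{n_k}\times\mathbb R^{n_k}$ of norm at most one.

These are required to satisfy four conditions.

- **(B1)** $V=\bigcup_kV_k$ separates the points of $E_0$ and contains the range of every $T_k^*$.
- **(B2)** The set where $\widehat\Gamma_+$ and $\widehat\Gamma_-$ are both positive is dense in every $V_k$.
- **(B3)** $\widehat\Gamma_\pm\big(\zeta+T_k^*(z_+,z_-)\big)=\widehat\Gamma_\pm(\zeta)\,e^{-\tau_k|z_\pm|^2/n_k}$ for $\zeta\in V_k$ and $z_\pm\in\mathbb R^{n_k}$.
- **(B4)** $n_k\ge n(k,\tau_k)$, where $n(\cdot,\cdot)$ is given by Lemma B.5.

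Given a block system, put
$$S=\{(y,\zeta)\in\mathbb R^2\times V:\ \widehat\Gamma_+(\zeta)=e^{-h(y)}\widehat\Gamma_-(\zeta)\},\qquad F_0=\nu_+\otimes\Gamma_+-\nu_-\otimes\Gamma_-.$$
The measure $F_0$ has finite moments of every order $s\notin I$, and
$$\widehat F_0(y,\zeta)=\chi(y)\big[\widehat\Gamma_+(\zeta)-e^{-h(y)}\widehat\Gamma_-(\zeta)\big].$$
So $\widehat F_0$ vanishes on $S$, and $F_0(E)=0$. Taking $\zeta=T_1^*(z,0)$ with $|z|$ large and using (B3) shows that $F_0\ne0$.

In contrast, Lemma B.5 states that a measure with a finite moment of some order $s\in I$ is zero if its transform vanishes on $S$.

### A.2 Proof of Theorem 1

**Part (i).** Let $E=\mathbb R^d$, and suppose that $F\ne0$ is null. It suffices to find a nonzero null measure that lies in every $\mathcal P_b^p(K)$.

The function $w(x)=\rho_K(x,0)^{1/2}$ is continuous and subadditive. Hence $v=1+w$ is submultiplicative and $v(x)\le C(1+|x|)$. By Lemma B.1, $w(x)-K(x,x)^{1/2}$ is bounded and all translates of $F$ are null. By Fubini's theorem, the real and imaginary parts of $F*G$ are null for every complex measure $G$ with $\int v\,d|G|<\infty$.

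Choose a closed ball $B$ on which $\widehat F$ has no zeros. Theorem C.1 gives such a $G$ with $\widehat F\widehat G=1$ on $B$. Let $H\neq0$ be a Schwartz function whose transform is supported in $B$. Then $H=F*(G*H)$, so the real and imaginary parts of $H(x)\,dx$ are null. One of them is nonzero, and both have finite moments of all orders.

**Part (ii).** We construct a block system by induction. Fix a sequence in $E_0^*$ that separates points.

At stage $k$, let $V_k$ be spanned by its first $k$ terms and by the ranges of $T_j^*$, $j<k$. Let $W_k$ be the finite-dimensional span of the ranges of the maps $\sigma_j$, $j<k$, chosen earlier. Lemma B.6, applied to $(V_k,W_k)$, gives a constant $C_k$. Set $\tau_k=4^{-k}C_k^{-2}$, and *then* set $n_k=n(k,\tau_k)$. Let $T_k$ and $\sigma_k$ be the maps that Lemma B.6 provides in dimension $2n_k$. By construction,
$$T_k\sigma_k=\mathrm{id},\qquad T_k\sigma_j=0\ \ (j\ne k),\qquad\zeta\circ\sigma_j=0\ \ (\zeta\in V_k,\ j\ge k).\tag{2}$$

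Let $\xi_k,\xi_k'$ ($k\ge1$) be independent centered Gaussian vectors in $\mathbb R^{n_k}$ with covariance $(\tau_k/n_k)\,\mathrm{Id}$. Put
$$X_k^+=\sigma_k(\xi_k,0)-\sigma_k(\xi_k',0),\qquad X_k^-=\sigma_k(0,\xi_k)-\sigma_k(0,\xi_k').$$
For each $r\ge2$ we have $(\mathbb E\|X_k^\pm\|^r)^{1/r}\le c_r2^{-k}$, with $c_r$ depending only on $r$. Hence $\sum_kX_k^\pm$ converges, and its law $\Gamma_\pm$ has finite moments of all orders.

Conditions (B1) and (B4) hold by construction. Condition (B3) follows from (2) and independence. On $V_k$, the function $\widehat\Gamma_\pm$ is a finite product of squared moduli of characteristic functions of laws with sub-Gaussian tails. It is therefore nonnegative, real analytic and equal to one at the origin, which gives (B2).

The set $S$ is norm separable. Let $(\ell_j)_{j\ge1}$ be dense in it, and define
$$K(x,x')=\sum_j2^{-j}\cos\ell_j(x-x')+\langle t,t'\rangle.$$
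This kernel is continuous, its MMD is translation-invariant, and $K(x,x)=1+|t|^2$. For $F\in\mathcal P_b^1(K)$,
$$\|\mu_K(F)\|^2=\sum_j2^{-j}|\widehat F(\ell_j)|^2+\Big|\int t\,dF\Big|^2.$$

Let $p\ge1$. If $p\in I$ and $F\in\mathcal P_b^p(K)$ is null, then $\widehat F=0$ on $S$ by continuity, and $F=0$ by Lemma B.5. If $p\notin I$, then $F_0\in\mathcal P_b^p(K)$. Moreover $\int t\,dF_0=0$, because $\widehat\nu_\pm$ vanish near the origin. So $F_0$ is a nonzero null measure. ∎

### A.3 Proof of Theorem 3

**Step 1: the blocks.** Take $\delta=\varepsilon/4$, $\tau_k=2^{-k}$ and $n_k\ge\max\{n(k,\tau_k),2/\delta^2\}$. Identify $E$ isometrically with
$$\mathbb R^2\oplus\bigoplus_{k\ge1}(\mathbb R^{n_k}\oplus\mathbb R^{n_k}),$$
and write $x=(t,(x_k^+,x_k^-)_k)$. Let $T_k$ be the projection onto the $k$-th block, and $V_k$ the sum of the first $k-1$ blocks.

Let $\Gamma_\pm$ be the centered Gaussian law under which the $x_k^\pm$ are independent with covariance $(2\tau_k/n_k)\,\mathrm{Id}$ and all $x_k^\mp$ vanish. Then
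$$\widehat\Gamma_\pm=e^{-Q_\pm},\qquad Q_\pm(z)=\sum_k\tau_k|z_k^\pm|^2/n_k.$$
Conditions (B1)–(B4) hold, and
$$S=\{(y,z)\in\mathbb R^2\times V:\ Q_+(z)-Q_-(z)=h(y)\}.$$
This set is stable under multiplication by real numbers. Let $(\ell_j)_{j\ge1}$ be dense among its unit vectors.

**Step 2: the norm.** Let $\eta\in\mathbb R^2$ and $g_k^\pm\in\mathbb R^{n_k}$ be independent standard Gaussian vectors, and put $\theta_k^\pm=\sqrt{n_k}\,g_k^\pm/|g_k^\pm|$. Define
$$\omega(x)=\langle\eta,t\rangle+\sqrt{1+h(\eta)}\,\sum_k\langle\theta_k^+,x_k^+\rangle+\sum_k\langle\theta_k^-,x_k^-\rangle.$$
For each $x$ the series converge almost surely and in $L_2$, because their terms are independent and centered with variances $|x_k^\pm|^2$. We set $\omega(x)=0$ when a series diverges, so that $\omega$ is jointly measurable. Let
$$N(x)=\sqrt{\pi/2}\;\mathbb E|\omega(x)|+\delta\sum_j2^{-j}|\langle\ell_j,x\rangle|.\tag{3}$$
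On any finite-dimensional subspace, $N$ is a mixture of absolute values of linear forms. So it is a seminorm of negative type.

Let $g(x)$ be the sum defining $\omega(x)$ with $h$ replaced by $0$ and $\theta_k^\pm$ by $g_k^\pm$. Then $\sqrt{\pi/2}\,\mathbb E|g(x)|=|x|$. The vectors $\theta_k^\pm-g_k^\pm$ are independent and rotation invariant, and
$$\mathbb E|\theta_k^\pm-g_k^\pm|^2=\mathbb E(\sqrt{n_k}-|g_k^\pm|)^2\le\mathbb E(n_k-|g_k^\pm|^2)^2/n_k=2.$$
Consequently,
$$\mathbb E|\omega(x)-g(x)|\overset{(a)}\le\tfrac12\,\mathbb E[h(\eta)]\,|x|+\max_k\sqrt{2/n_k}\;|x|\overset{(b)}\le2\delta|x|.$$
Here (a) uses $\sqrt{1+h}-1\le h/2$, independence and the Cauchy–Schwarz inequality, and (b) uses $h(\eta)\le\delta|\eta|^2$ and the choice of $n_k$. It follows that $\big|N(x)-|x|\big|\le4\delta|x|=\varepsilon|x|$.

**Step 3: proof of (i).** Let $F$ be a difference of two laws with finite $s$-th moments, $s\in I$, and suppose that $U_F=0$. For $v\in E$ put
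$$k_v(x)=N(x+v)+N(x-v)-2N(x).$$
This function is bounded, and $\int k_v(x-x')\,dF(x')=U_F(x+v)+U_F(x-v)-2U_F(x)=0$. Hence $\iint k_v(x-x')\,dF\,dF=0$.

For real $b$ and $c$,
$$|b+c|+|b-c|-2|b|=\frac2\pi\int_{\mathbb R}\cos(ab)\,\frac{1-\cos(ac)}{a^2}\,da.$$
So each summand of (3) contributes a bounded continuous positive definite function to $k_v$. Each contribution to the double integral is nonnegative, and therefore zero. For the $j$-th term of the series and $v=\ell_j$, this reads
$$\int_{\mathbb R}|\widehat F(a\ell_j)|^2\,\frac{1-\cos a}{a^2}\,da=0.$$
By continuity, $\widehat F$ vanishes on every line $\mathbb R\ell_j$, and thus on $S$. Lemma B.5 gives $F=0$.

**Step 4: proof of (ii).** We show that $U_{F_0}=0$. The image of $F_0$ under $\langle\ell_j,\cdot\rangle$ is zero, since $\widehat F_0$ vanishes on $\mathbb R\ell_j\subseteq S$. So the series in (3) contributes nothing to $U_{F_0}$.

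For the first term of (3), fix $\eta$ and all $\theta_k^\pm$. Under $\Gamma_\pm$, the series $\sum_k\langle\theta_k^\pm,x_k^\pm\rangle$ converges almost surely to a centered Gaussian variable of variance $2\sum_k\tau_k=2$. Hence the image of $F_0$ under $\omega$ has Fourier transform
$$a\mapsto\chi(a\eta)\,e^{-a^2(1+h(\eta))}-\chi(a\eta)\,e^{-h(a\eta)}e^{-a^2}=0,$$
so this image is zero.

Now fix $x$. For $\mathbb P\otimes|F_0|$-almost every pair $(\omega,x')$ we have $\omega(x-x')=\omega(x)-\omega(x')$. Also $\big||\omega(x)-\omega(x')|-|\omega(x')|\big|\le|\omega(x)|$. Fubini's theorem gives
$$\int\big[\mathbb E|\omega(x-x')|-\mathbb E|\omega(x')|\big]\,dF_0(x')=\mathbb E\int\big[|\omega(x)-\omega(x')|-|\omega(x')|\big]\,dF_0(x')=0.$$
The normalized positive and negative parts of $F_0$ are the required $P$ and $Q$. ∎

### A.4 Proof of Theorem 5(i)

We use the notation of Theorem C.3. Let $F\neq0$ be null. The function $\rho_K^{1/2}$ is a continuous invariant pseudometric. Subdividing a geodesic therefore gives $K(x,x)^{1/2}\le C(1+d(o,x))$. So it suffices to find a nonzero null measure with finite moments of $d(o,\cdot)$ of all orders.

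**Reduction to a radial measure.** By Lemma B.1, the translates of $F$ and their averages over the stabilizer of $o$ are null. If all these averages were zero, then $\int p_\tau(x,x')\,dF(x)=0$ for all $\tau$ and $x'$, and $F$ would be zero. So we may assume that $F$ is radial. Its transform $\widetilde F$ is then even, bounded, holomorphic and not identically zero in $|\operatorname{Im}\lambda|<\gamma$.

**The spectrum.** Put $\Psi(x)=\mu_K(\delta_x-p_1(x,\cdot))$. By Lemma B.1, the kernel $\langle\Psi(x),\Psi(x')\rangle$ is invariant, and it is continuous by dominated convergence. By Theorem C.3(d), it equals $\int\varphi_\lambda(x,x')\,d\Lambda(\lambda)$ for a finite measure $\Lambda\ge0$ on $[0,\infty)\cup i[0,\gamma]$. For radial $H\in\mathcal P_b^1(K)$, Theorem C.3(c) gives
$$\|\mu_K(H-H*p_1)\|^2=\Big\|\int\Psi\,dH\Big\|^2=\int|\widetilde H|^2\,d\Lambda.\tag{4}$$
The measure $F*p_1=p_1*F$ is a mixture of translates of $F$, so it is null. By (4), $\widetilde F$ vanishes on the support of $\Lambda$.

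**A smooth function with the same zeros.** The following smoothing of a Blaschke product is classical; see Taylor and Williams (1971).

The map $z=\cosh(\pi\lambda/2\gamma)$ identifies the strip, modulo $\lambda\sim-\lambda$, with the half-plane $\operatorname{Re}z>0$. It sends $[0,\infty)\cup i[0,\gamma)$ to $(0,\infty)$ and $i\gamma$ to $0$. As a function of $z$, $\widetilde F$ is bounded and holomorphic, so its positive zeros $z_j$ satisfy $\sum_j\min(z_j,1/z_j)<\infty$.

Let $B=\prod_jb_j$, where $b_j(z)=\pm(z-z_j)/(z+z_j)$, with the minus sign iff $z_j>1$. For $\operatorname{Re}z>0$ and $m\ge1$ we have $|b_j|\le1$ and
$$\sum_j|b_j^{(m)}(z)|=\sum_j\frac{2\,m!\,z_j}{|z+z_j|^{m+1}}\le C_m(1+|z|^{-m-1}).$$
By the Leibniz rule, every derivative of $B$ is bounded by a polynomial in $1/|z|$. Put
$$g(\lambda)=B(z)\exp(-z^{1/2}-z^{-1/2}).$$
The exponential factor has modulus at most $\exp\big(-(|z|^{1/2}+|z|^{-1/2})/\sqrt2\big)$, and each $\lambda$-derivative of $z$ is $O(1+|z|)$. Hence all derivatives of $g$ are bounded and rapidly decreasing in the strip, and $g(\lambda)\to0$ as $\lambda\to i\gamma$.

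By Theorem C.3(d), $g=\widetilde H$ for a radial $H$ with finite moments of all orders. It is real, because $g$ is real on $\mathbb R$. Since $g$ vanishes on the support of $\Lambda$, (4) shows that $H-H*p_1$ is null. This measure has finite moments of all orders. It is nonzero, because its transform is $(1-e^{-\lambda^2-\gamma^2})g(\lambda)$. ∎

### A.5 Proof of Theorem 5(ii)

With $f$ from Lemma B.3, let $r(y)=1+f\big(y^2/(1+y^2)\big)$, $y\in\mathbb R$. This function is even and continuous, and it is $s$-rough for $s\in I$. Let $\eta$ be standard normal, and let $\theta$ be independent of $\eta$ and uniform on the unit sphere of $\mathbb R^l$, where $l$ is the rank of $Y$. Define
$$K\big((t,x),(t',x')\big)=\mathbb E\big[e^{i\eta(t-t')}\varphi_{r(\eta)\theta}(x,x')\big]+tt'.$$
The symmetry $(\eta,\theta)\mapsto(-\eta,-\theta)$ shows that $K$ is real. It is a continuous kernel with an invariant MMD, and its diagonal is $1+t^2$.

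For a signed measure $F$, put
$$L_{\theta,x'}(y,u)=\int e^{iyt}\varphi_{u\theta}(x,x')\,dF(t,x).$$
For each $(\eta,\theta)$, the expression inside the expectation is a bounded positive definite kernel. Its double integral against $F$ is nonnegative and continuous in $(\eta,\theta)$. By the Cauchy–Schwarz inequality, a measure $F\in\mathcal P_b^1(K)$ therefore has $\mu_K(F)=0$ iff
$$\int t\,dF=0\quad\text{and}\quad L_{\theta,x'}(y,r(y))=0\ \text{ for all }y,\theta,x'.\tag{5}$$

**The case $p\in I$, $p\ge1$.** Let $F\in\mathcal P_b^p(K)$ satisfy (5). By Theorem C.3(a) and Cauchy's estimates, $u\mapsto L_{\theta,x'}(\cdot,u)$ is a holomorphic map from the strip $|\operatorname{Im}u|<\gamma'$ into $A_p(\mathbb R)$. Lemma B.2 shows that it vanishes identically.

Thus $\int e^{iyt}\varphi_\lambda(x,x')\,dF=0$ for all $y$, $x'$ and $\lambda\in\mathbb R^l$. By Theorem C.3(b), the same holds with $p_\tau$ in place of $\varphi_\lambda$. Letting $\tau\to0$, the $Y$-marginal of $e^{iyt}F$ is zero for every $y$. Hence $F=0$.

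**The case $p\notin I$, $p\ge1$.** Let $\chi\neq0$ be real, even, smooth and supported in $\{1\le|y|\le2\}$. By Lemma B.3(a), restricted to the line $y_2=1$, there are real measures $\nu_\pm$ on $\mathbb R$ with finite $p$-th moments and
$$\widehat\nu_+=\chi,\qquad\widehat\nu_-=\chi e^{-r^2-\gamma^2}.$$
Put $F=\nu_+\otimes p_1(o,\cdot)-\nu_-\otimes\delta_o$. The two terms are mutually singular, so $F\ne0$. Its mass and $\int t\,dF$ are zero, since $\chi$ vanishes near the origin. By Theorem C.3(b),
$$L_{\theta,x'}(y,r(y))=\big[\widehat\nu_+(y)\,e^{-r(y)^2-\gamma^2}-\widehat\nu_-(y)\big]\,\varphi_{r(y)\theta}(o,x')=0.$$
So $F$ is null by (5). ∎

### A.6 Proof of Proposition 6

Put $v(x)=1+K(x,x)^{1/2}$ and $r=p/q$, and let $q'$ be the conjugate exponent of $q$. By the Hahn–Banach theorem, density fails for $P$ iff $gP$ is null for some nonzero $g\in L_{q'}(P)$. In that case Hölder's inequality gives
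$$\int v^r|g|\,dP\le\|g\|_{q'}\Big(\int v^p\,dP\Big)^{1/q}<\infty,$$
so $r\notin\mathcal C(K)$.

Conversely, let $F\in\mathcal P_b^r(K)$ be nonzero and null. Normalize $P=Z^{-1}v^{r-p}|F|$ to a probability measure; it lies in $\mathcal P_1^p(K)$. The density $g=dF/dP$ has $|g|=Zv^{p-r}$. It is bounded if $q=1$. If $q>1$, then $(p-r)(q'-1)=r$, so
$$\int|g|^{q'}\,dP=Z^{q'-1}\int v^r\,d|F|<\infty.$$
Hence density fails for this $P$. ∎

## B AUXILIARY RESULTS

When $I\ne\emptyset$, we fix a nonincreasing sequence $s_k\in I$ such that every $s\in I$ satisfies $s\ge s_k$ for large $k$.

**Lemma B.1** (Invariance). *Let the MMD of $K$ be invariant under a group of homeomorphisms. Fix $o\in\mathcal X$ and put $w(x)=\rho_K(x,o)^{1/2}$. Then $w(x)-K(x,x)^{1/2}$ is bounded, and $w(gx)\le w(x)+w(go)$. For $F,F'\in\mathcal P_b^1(K)$ of mass zero,*
$$\langle\mu_K(gF),\mu_K(gF')\rangle=\langle\mu_K(F),\mu_K(F')\rangle.$$

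*Proof.* The first two claims follow from the triangle inequality in $\mathcal H_K$. For a measure of mass zero and any point $a$, we have $\mu_K(F)=\int[K(\cdot,x)-K(\cdot,a)]\,dF(x)$. Hence
$$\langle\mu_K(F),\mu_K(F')\rangle=\tfrac12\iint[\rho_K(x,a)+\rho_K(x',a)-\rho_K(x,x')]\,dF(x)\,dF'(x').$$
Apply this to $gF$ and $gF'$ with the point $ga$. ∎

The next lemma is a local implicit function theorem in a Banach algebra, an idea that goes back to Arens and Calderón (1955).

**Lemma B.2** (Rough graphs are sets of uniqueness). *Let $U\subseteq\mathbb R^m$ be open, $D\subseteq\mathbb C$ a connected open set, and $u\mapsto L(\cdot,u)$ a holomorphic map from $D$ to $A_s(\mathbb R^m)$. Let $r:U\to D$ be continuous and $s$-rough. If $L(y,r(y))=0$ for all $y\in U$, then $L=0$ on $U\times D$.*

*Proof.* It suffices to show that $\partial_uL$ vanishes on the graph of $r$. Indeed, $\partial_uL$ then satisfies the same hypotheses. By induction all $u$-derivatives vanish on the graph, and the identity theorem applies.

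Suppose that $\partial_uL(y_0,r(y_0))\ne0$. Choose a closed disc $\Delta\subset D$ centered at $r(y_0)$ in which this simple zero is the only zero of $L(y_0,\cdot)$. The function $L$ is jointly continuous. By Rouché's theorem there is a closed ball $B\subset U$ around $y_0$ such that, for $y\in B$, the function $L(y,\cdot)$ has no zero on $\partial\Delta$ and exactly one in $\Delta$. After shrinking $B$, this zero is $r(y)$. Hence
$$r(y)=\frac1{2\pi i}\oint_{\partial\Delta}u\,\frac{\partial_uL(y,u)}{L(y,u)}\,du\qquad(y\in B).$$
By Theorem C.1, $L(\cdot,u)$ is invertible in $A_s(B)$ for $u\in\partial\Delta$. Inversion is continuous in a Banach algebra, so the integral converges in $A_s(B)$. Thus $r|_B\in A_s(B)$, a contradiction. ∎

**Lemma B.3** (Prescribed roughness). *Let $I$ be an upper interval and $\kappa(y)=y_1^2/|y|^2$ on $\mathbb R^2\setminus\{0\}$. There is a continuous $f:[0,1]\to[0,1]$ with the following properties.*

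*(a) For $s\in[0,\infty)\setminus I$, the function $f\circ\kappa$ agrees on $\{1\le|y|\le4\}$ with an element of $A_s(\mathbb R^2)$.*

*(b) For $s\in I$, the function $y_1\mapsto f(\kappa(y_1,1))$ is $s$-rough on $\mathbb R$.*

*Proof.* If $I=\emptyset$, take $f=0$. Assume that $I\neq\emptyset$.

For $a\in(0,1)$ and $\beta>0$, let $f_{a,\beta}(x)=(x-a)_+^\beta$. The function $\kappa-a$ is $|y|^{-2}$ times a product of two independent linear forms. Near any nonzero point, $f_{a,\beta}\circ\kappa$ is therefore either smooth, or a positive smooth function times $(\ell(y))_+^\beta$ for a linear form $\ell$. Theorem C.2(c) gives two facts.

- If $s<\beta$, then $\psi\cdot(f_{a,\beta}\circ\kappa)\in A_s(\mathbb R^2)$ for every $\psi\in C_c^\infty(\mathbb R^2\setminus\{0\})$.
- If $s\ge\beta$, and the interior of an interval $J$ contains a solution of $\kappa(y_1,1)=a$, then $f_{a,\beta}(\kappa(\cdot,1))\notin A_s(J)$.

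Enumerate as $(f_j)$ the functions $f_{a,s_k}$ with $a$ rational and $k\ge1$. Choose a nondecreasing sequence $t_j\in[0,\infty)\setminus I$ such that every $s\notin I$ satisfies $s\le t_j$ for large $j$. Fix $\psi$ as above, equal to one on $\{1\le|y|\le4\}$, and put
$$M_j=1+\|\psi\cdot(f_j\circ\kappa)\|_{A_{t_j}}.$$
This is finite, because every number outside $I$ is smaller than every $s_k$.

For $c\in\ell^1$, let $f_c=\sum_jc_jf_j/M_j$. The series converges uniformly. For $s\notin I$, the corresponding series for $\psi\cdot(f_c\circ\kappa)$ converges in $A_s$. So every $f_c$ satisfies (a).

Fix $k$ and a closed interval $J$ with distinct rational endpoints. The sequences $c$ with $f_c(\kappa(\cdot,1))\in A_{s_k}(J)$ form a Banach space under the sum of the two norms, and this space embeds continuously in $\ell^1$. By the second fact above, it omits a unit vector. By the open mapping theorem, it is meager in $\ell^1$.

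Choose $c$ with $\|c\|_1\le1$ outside the countable union of these sets. Then $f=(1+f_c)/2$ satisfies (a) and (b). ∎

For a complex measure $G$ on $\mathbb R^2\times[0,\infty)^2$, write
$$L_G(y,u_+,u_-)=\int e^{i\langle y,t\rangle-u_+a-u_-b}\,dG(t,a,b).$$

**Lemma B.4** (Stable uniqueness). *Let $I\neq\emptyset$, let $h$ be given by (1), and let $k\ge1$ and $\tau>0$. There is $\epsilon(k,\tau)>0$ with the following property. Suppose that $\int(1+|t|)^{s_k}\,d|G|\le k$, that $c\in[-k,k]$, and that*
$$|L_G(y,u_+,u_-)|\le\epsilon(k,\tau)\quad\text{whenever }u_\pm>0\text{ and }\tau(u_+-u_-)=h(y)+c.$$
*Then $|L_G(y,1/k,1/k)|\le1/k$ for all $|y|\le k$.*

*Proof.* Put $s=s_k>0$. If the claim fails, there are $G_j$, $c_j$ and $y_j$ that violate it with $1/j$ in place of $\epsilon(k,\tau)$. Pass to a subsequence along which $c_j\to c$, $y_j\to y_*$, and the measures $(1+|t|)^sG_j$ converge weak-$*$ in the dual of $C_0$. Write the limit as $(1+|t|)^sG$.

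For $u_\pm>0$, the function $(1+|t|)^{-s}e^{i\langle y,t\rangle-u_+a-u_-b}$ lies in $C_0$ and depends continuously on $(y,u_+,u_-)$ in the uniform norm. Hence $L_{G_j}\to L_G$ locally uniformly on $\mathbb R^2\times(0,\infty)^2$. In particular,
$$|L_G(y_*,1/k,1/k)|\ge1/k.\tag{6}$$

Fix $u_->k/\tau$, and let $r(y)=u_-+(h(y)+c)/\tau$. This function is positive and $s$-rough. Passing to the limit in the hypothesis gives $L_G(y,r(y),u_-)=0$ for all $y$.

The map $u_+\mapsto L_G(\cdot,u_+,u_-)$ is holomorphic from the right half-plane to $A_s$, so it vanishes by Lemma B.2. This holds for all $u_->k/\tau$, and therefore for all $u_->0$ by analyticity. That contradicts (6). ∎

The next proof uses Schoenberg's (1938) observation that spherical averages of Fourier transforms become Laplace transforms as the dimension grows.

**Lemma B.5** ($S$ is a set of uniqueness). *There are integers $n(k,\tau)$, depending otherwise only on $I$ and $h$, such that every block system has the following property. If a signed measure $F$ on $E$ satisfies $\int|t|^s\,d|F|<\infty$ for some $s\in I$, and $\widehat F=0$ on $S$, then $F=0$.*

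*Proof.* There is nothing to prove if $I=\emptyset$. Otherwise, with $e_n$ from Theorem C.2(b), choose $n(k,\tau)$ so that $2ke_n\le\epsilon(k,\tau)$ for all $n\ge n(k,\tau)$.

Fix $y_0\in\mathbb R^2$ and $\zeta\in V$ with $\widehat\Gamma_\pm(\zeta)>0$, and put $c=\log\big(\widehat\Gamma_+(\zeta)/\widehat\Gamma_-(\zeta)\big)$. Let $k$ be so large that $\zeta\in V_k$, $s_k\le s$, and the numbers $|y_0|$, $|c|$ and $\int(1+|t|)^s\,d|F|$ are at most $k$. Let $G_k$ be the image of $e^{i\zeta(x)}\,dF(t,x)$ under the map
$$(t,x)\mapsto\big(t,\ \tfrac12|T_k^+x|^2,\ \tfrac12|T_k^-x|^2\big).$$

Suppose that $u_\pm>0$ and $\tau_k(u_+-u_-)=h(y)+c$. By (B1) and (B3),
$$\big(y,\ \zeta+T_k^*(\sqrt{u_+}\,\theta_+,\sqrt{u_-}\,\theta_-)\big)\in S\qquad\text{whenever }|\theta_+|=|\theta_-|=\sqrt{n_k}.$$
So $\widehat F$ vanishes at all these points. Averaging over independent uniform $\theta_\pm$ gives
$$\int e^{i\langle y,t\rangle+i\zeta(x)}\,\Omega_{n_k}\big(\sqrt{u_+}\,|T_k^+x|\big)\,\Omega_{n_k}\big(\sqrt{u_-}\,|T_k^-x|\big)\,dF(t,x)=0.$$
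Replacing each factor $\Omega_{n_k}(a)$ by $e^{-a^2/2}$ changes the integrand by at most $2e_{n_k}$. Hence
$$|L_{G_k}(y,u_+,u_-)|\le2ke_{n_k}\le\epsilon(k,\tau_k),$$
where the last step uses (B4). Lemma B.4 now yields
$$\Big|\int e^{i\langle y_0,t\rangle+i\zeta(x)}\,e^{-|T_kx|^2/(2k)}\,dF(t,x)\Big|\le\frac1k.$$
Let $k\to\infty$. Since $|T_kx|\le\|x\|$, dominated convergence gives $\widehat F(y_0,\zeta)=0$.

By (B2) and continuity, $\widehat F$ vanishes on $\mathbb R^2\times V$. This is a linear space of functionals that separates the points of the separable Banach space $E$, so it generates the Borel $\sigma$-algebra. Hence $F=0$. ∎

**Lemma B.6** (Euclidean blocks with a dimension-free constant). *Let $E_0$ be an infinite-dimensional Banach space, and let $V\subset E_0^*$ and $W\subset E_0$ be finite-dimensional. There is a constant $C$ such that, for every $n$, there are a linear map $T:E_0\to\mathbb R^n$ and a Borel map $\sigma:\mathbb R^n\to E_0$ with*
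$$\|T\|\le1,\qquad T|_W=0,\qquad T\sigma=\mathrm{id},\qquad\|\sigma(\xi)\|\le C|\xi|.$$
*The range of $\sigma$ lies in a finite-dimensional space annihilated by $V$.*

*Proof.* Choose a closed subspace $Z$ of finite codimension that is annihilated by $V$ and meets $W$ only in $0$. Let $\Pi$ be a bounded projection onto $Z$ that vanishes on $W$. Neither depends on $n$.

By Theorem C.2(a), there is a linear map $J:\mathbb R^n\to Z^*$ with $|\xi|\le\|J\xi\|\le2|\xi|$. Define $q:Z\to\mathbb R^n$ by $\langle\xi,qx\rangle=(J\xi)(x)$. Then $\|q\|\le2$. By separation, the closure of the image under $q$ of the unit ball of $Z$ contains the unit ball of $\mathbb R^n$. So there are $x_1,\dots,x_m$ in the unit ball of $Z$ such that every point of the unit ball of $\mathbb R^n$ is within $1/2$ of some $qx_i$.

Iterating, and always taking the least admissible index, we write every unit vector as $\xi=\sum_{l\ge0}2^{-l}qx_{i_l}$. Put $\sigma_0(\xi)=\sum_l2^{-l}x_{i_l}$, and extend $\sigma_0$ by positive homogeneity. Then $T=q\Pi/(2\|\Pi\|)$ and $\sigma=2\|\Pi\|\sigma_0$ have the required properties, with $C=4\|\Pi\|$. ∎

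## C EXTERNAL RESULTS

**Theorem C.1** (Local Wiener lemma for Beurling algebras; see Reiter and Stegeman, 2000). *Let $v:\mathbb R^m\to[1,\infty)$ be continuous, submultiplicative and of polynomial growth. Suppose that $\int v\,d|F|<\infty$ and that $\widehat F$ has no zero on a compact set $B$. Then there is a measure $G$ with $\int v\,d|G|<\infty$ and $\widehat F\widehat G=1$ on $B$.*

**Theorem C.2** (Three classical facts).

*(a) (Dvoretzky, 1961.) For every infinite-dimensional Banach space $Z$ and every $n$, there is a linear map $J:\mathbb R^n\to Z$ with $|\xi|\le\|J\xi\|\le2|\xi|$.*

*(b) (See Diaconis and Freedman, 1987.) A coordinate of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ converges in total variation to the standard normal law. Hence its characteristic function $\Omega_n$ satisfies $e_n:=\sup_a|\Omega_n(a)-e^{-a^2/2}|\to0$.*

*(c) (Erdélyi, 1956, Section 2.8.) Let $\beta>0$ and $\psi\in C_c^\infty(\mathbb R)$ with $\psi(0)\ne0$. The Fourier transform of $\psi(y)y_+^\beta$ has modulus asymptotic to $\Gamma(\beta+1)\,|\psi(0)|\,|t|^{-\beta-1}$ as $|t|\to\infty$. Hence $\psi(y)y_+^\beta\in A_s(\mathbb R)$ iff $s<\beta$.*

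**Theorem C.3** (Harmonic analysis on symmetric spaces). *Let $Y$ be a symmetric space of noncompact type, of rank $l$ and with base point $o$. Its spherical functions $\varphi_\lambda(x,x')$, $\lambda\in\mathbb C^l$, are $\mathsf G$-invariant, jointly continuous and entire in $\lambda$. There are constants $\gamma,\gamma'>0$, equal when $l=1$, for which the following statements hold.*

*(a) (Helgason, 1984, Chapter IV.) For $\lambda\in\mathbb R^l$, the kernel $\varphi_\lambda$ is Hermitian and positive definite with diagonal one, and $\overline{\varphi_\lambda}=\varphi_{-\lambda}$. If $|\operatorname{Im}\lambda|\le\gamma'$, then $|\varphi_\lambda|\le1$.*

*(b) (Gangolli, 1968; Anker, 1991.) The heat kernels $p_\tau(x,\cdot)$ are probability densities with finite moments of all orders, and they form an approximate identity as $\tau\to0$. One has $p_\tau=\int\varphi_\lambda\,dm_\tau(\lambda)$ for a finite measure $m_\tau$ on $\mathbb R^l$, and for real $\lambda$,*
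$$\int\varphi_\lambda(x,x')\,p_\tau(o,x)\,dx=e^{-\tau(|\lambda|^2+\gamma^2)}\varphi_\lambda(o,x').$$

*(c) (Helgason, 1984, Chapter IV.) Call a measure radial if it is invariant under the stabilizer of $o$. Convolution of radial measures is commutative. The transform $\widetilde F(\lambda)=\int\varphi_\lambda(o,x)\,dF(x)$ is injective and multiplicative on them, and $\int\varphi_\lambda(x,x')\,dF(x')=\widetilde F(\lambda)\,\varphi_\lambda(x,o)$.*

*(d) Let $l=1$. Then $\varphi_\lambda=\varphi_{-\lambda}$, and $\varphi_\lambda$ is real for real or imaginary $\lambda$. Every continuous invariant kernel equals $\int\varphi_\lambda\,d\Lambda(\lambda)$ for a finite measure $\Lambda\ge0$ on $[0,\infty)\cup i[0,\gamma]$ (Bochner–Godement; see Wolf, 2007). Suppose that $g$ is even and holomorphic in $|\operatorname{Im}\lambda|<\gamma$, and that $(1+|\lambda|)^jg^{(m)}(\lambda)$ is bounded there for all $j,m\ge0$. Then $g=\widetilde H$ for a radial function $H$ with finite moments of all orders (Trombi and Varadarajan, 1971; Anker, 1991).*
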